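# Improving the constant at the superoptimal rate of the local linear regression estimator in continuous time

Claude

*Autonomous unpublished manuscript*

*Amélioration de la constante à la vitesse suroptimale du lissage localement linéaire en temps continu*

**Abstract.** Under an irregularity condition, Shen and Sun obtained the quadratic error $(V(x)+o(1))/T$ for the local linear regression estimator in continuous time. Under weaker assumptions, with polynomial strong mixing, we construct a corrected estimator with error $(V_*(x)+o(1))/T$, where $V_*(x)\le V(x)$. It requires no knowledge of the law of the process. For conditionally Gaussian noise, $V_*(x)$ is the local asymptotic minimax constant with respect to perturbations continuous at $x$. For irregular Gaussian regressors with independent noise, we compute both constants and show that $V_*(x)<V(x)$ at every point.

**Résumé.** Sous des conditions d'irrégularité et de mélange polynomial, nous corrigeons l'estimateur localement linéaire et obtenons une constante asymptotique $V_*(x)\le V(x)$. Pour un bruit conditionnellement gaussien, elle est localement minimax relativement aux perturbations continues en $x$.

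## Version française abrégée

Une trajectoire irrégulière repasse par les mêmes valeurs. On peut donc former des contrastes linéaires en $Y$ qui ne dépendent pas de la fonction de régression. Nous retranchons de l'estimateur localement linéaire sa projection estimée sur ces contrastes. Un argument de dualité identifie la variance restante et fournit la perturbation la moins favorable. Pour un régresseur gaussien indépendant du bruit, la correction remplace des moyennes arithmétiques du spectre du bruit par des moyennes harmoniques.

## 1. Corrected local linear estimator: Notations and assumptions

We wish to estimate $m(x)$, at a fixed $x\in\mathbb R$, from the real valued observations
$$X_t,\qquad Y_t=m(X_t)+\varepsilon_t,\qquad 0\le t\le T.$$

The superoptimal rate $1/T$ goes back to Castellana and Leadbetter [4] for densities. For kernel regression, see Cheze-Payaud [7], Bosq [2,3] and Blanke and Bosq [1]; functional regressors are treated in [6,12]. Shen and Sun [14, Theorem 3] give the exact constant of the local linear estimator at this rate.

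For the invariant density of an ergodic diffusion, kernel estimators are efficient (Kutoyants [11]). We show that the analogue fails for regression. We know of no earlier attained efficiency bound in the setting of [14].

The closest work is in discrete time, where prewhitening reduces the variance of local polynomial estimators at the usual nonparametric rate (Xiao et al. [16], Su and Ullah [15]). We also borrow the classical idea of control variates, and the description of efficiency bounds by optimal instruments (Hansen [9], Chamberlain [5]).

The process $(X_t,\varepsilon_t)_{t\in\mathbb R}$ is measurable and strictly stationary, hence continuous in probability. We realize it on its path space, identify paths that agree almost everywhere, and complete all σ-fields. For a random variable $U$, we write $U(t)$ for its shift by time $t$. We say that $U$ has *range* $b\ge1$ if it depends only on the path over $[-b,b]$. Put $\mathcal X=\sigma(X_t,t\in\mathbb R)$.

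**Assumption H.**

1. $E[\varepsilon_0\mid\mathcal X]=0$ and $E[|\varepsilon_0|^p\mid\mathcal X]\le M^p$ for some $p>2$ and $M<\infty$.
2. The strong mixing coefficient of $(X,\varepsilon)$ satisfies $\alpha(u)=O(u^{-\nu})$ for some $\nu>p/(p-2)$.
3. $X_0$ has a density $f$ which is continuous and positive at $x$.
4. $P(\varepsilon_0=0)=0$.
5. The kernel $K$ is a bounded symmetric density supported in $[-1,1]$, and $h=T^{-\beta}$ with $0<\beta\le1/2$.

**Assumption I** (irregularity). For $u>0$, the signed measure $B\mapsto E[\varepsilon_0\varepsilon_u1_B(X_0,X_u)]$ on $\mathbb R^2$ has a density $G_u$ which is continuous at $(x,x)$. Moreover $\Gamma(u)=\|G_u\|_\infty$ is integrable on $]0,\infty[$.

To obtain uniform statements, we allow $m=m_T$ to depend on $T$.

**Assumption M.** We have $E|m_T(X_0)|<\infty$, the functions $m_T$ are uniformly bounded on a fixed neighbourhood of $x$, and
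$$\inf_{b\in\mathbb R}\ \sup_{|y-x|\le h}|m_T(y)-m_T(x)-b(y-x)|=o(T^{-1/2}).$$

With $\beta=1/2$, Assumption M holds for every fixed regression function that is differentiable at $x$.

Every model of [14, Theorem 3] is covered. Their condition on the errors gives H(1) on letting $T\to\infty$. The density of $(X_0,\varepsilon_0)$, which enters their definition of $G_u^*$, gives H(4). Their $G^*_u$ is a version of $G_u$, because $E[\varepsilon_0\mid X_0]=0$.

*The local linear estimator.* Write $K_h=h^{-1}K(\cdot/h)$, and let $(\hat a,\hat b)$ minimize
$$\int_0^T\big(Y_t-a-b(X_t-x)\big)^2K_h(X_t-x)\,dt. \tag{1}$$
Let $\widehat m(x)$ be the point of $[-\log T,\log T]$ nearest to $\hat a$, with $\widehat m(x)=0$ if the minimizer is not unique. This truncation replaces the term $T^{-2}$ added to the denominator in [14].

*Contrasts.* Let $\Phi$ be the countable set of indicators of the events
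$$\{y_i<X_{t_i}\le z_i,\ 0\le i\le l\},\qquad t_0=0,\quad t_i,y_i,z_i\in\mathbb Q.$$
For a given path, let $P_n$ denote conditional expectation given the map $t\mapsto X_t$, on $[0,n]$ with the uniform law. Thus $P_n\varphi(t)$ is the limit, as the dyadic partition of $\mathbb R$ is refined, of the average of $\varphi(s)$ over those $s\in[0,n]$ for which $X_s$ lies in the cell of $X_t$. For $\varphi\in\Phi$ and integers $n\geq1$, set
$$D_{\varphi,n}=\int_0^n\big(\varphi(t)-P_n\varphi(t)\big)Y_t\,dt=\int_0^n\big(\varphi(t)-P_n\varphi(t)\big)\varepsilon_t\,dt. \tag{2}$$
The second equality holds because $\varphi-P_n\varphi$ is orthogonal on $[0,n]$ to all integrable functions of $X_t$. These contrasts are therefore observable and do not depend on $m$.

List them as $D_1,D_2,\dots$, inserting zeros so that $D_j$ involves only times in $[-j,j]$. Then $\|D_j\|_p\le Mj$.

*The corrected estimator.* For large $T$, put
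$$k=\lfloor\log T\rfloor,\qquad \ell=e^{\sqrt{\log T}},\qquad \Delta_T=[2\ell,T-2\ell],$$
$$D=(D_1,\dots,D_k)^\top,\qquad \chi_k=1_{\{|X_0-x|\le1/k\}}.$$
Define
$$\widehat\Sigma=\frac1{|\Delta_T|}\int_{\Delta_T}\int_{-\ell}^{\ell}D(t)D(t+u)^\top du\,dt,\qquad
\widehat q=\frac{\int_{\Delta_T}\int_{-\ell}^\ell\chi_k(t)Y_tD(t+u)\,du\,dt}{\int_{\Delta_T}\chi_k(t)\,dt}.$$
Let $\widehat c=(\widehat\Sigma+k^{-1}\mathrm{Id})^{-1}\widehat q$ if this vector is defined and has Euclidean norm at most $k$. Otherwise let $\widehat c=0$. Our estimator is
$$\widetilde m(x)=\widehat m(x)-\frac1T\int_{\Delta_T}\widehat c^{\,\top}D(t)\,dt. \tag{3}$$
It uses only the observations on $[0,T]$.

## 2. Asymptotic superoptimal rate of convergence

We first obtain the constant of [14] under the present assumptions.

**Theorem 1.** *Under Assumptions H, I and M,*
$$T\,E\big(\widehat m(x)-m_T(x)\big)^2\longrightarrow V(x):=\frac2{f(x)^2}\int_0^\infty G_u(x,x)\,du. \tag{4}$$

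**Remark 1.** In [14], the mixing is geometric, $f$ is Hölder of order greater than $1/2$, and $m''$ is bounded. Here the polynomial rate H(2), continuity of $f$ at $x$ and differentiability of $m$ at $x$ suffice.

## 3. Asymptotic optimal constant

Let $\mathcal W$ be the space of bounded variables which depend only on the path of $X$ over some bounded interval. Let $\mathcal G$ be the set of Borel functions $g$, continuous at $x$, with $E|g(X_0)|<\infty$. Define
$$J(g)=\sup\Big\{\big(E[w\,g(X_0)]\big)^2:\ w\in\mathcal W,\ \int_{\mathbb R}E[w\,\varepsilon_0\,w(u)\,\varepsilon_u]\,du\le1\Big\},$$
$$V_*(x)=\sup\{g(x)^2:\ g\in\mathcal G,\ J(g)\le1\}. \tag{5}$$
The next two theorems are our main result.

**Theorem 2.** *Under Assumptions H, I and M, we have $V_*(x)\le V(x)$ and*
$$T\,E\big(\widetilde m(x)-m_T(x)\big)^2\longrightarrow V_*(x). \tag{6}$$
*Moreover $\sqrt T(\widetilde m(x)-m_T(x))$ converges in law to $\mathcal N(0,V_*(x))$, and the supremum in (5) is attained.*

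**Theorem 3.** *Assume H and I. Suppose that, for every $T$, the process $(\varepsilon_t)_{0\le t\le T}$ is Gaussian conditionally on $(X_t)_{0\le t\le T}$. Let $m\in\mathcal G$ be differentiable at $x$, let $g\in\mathcal G$ satisfy $J(g)\le1$, and put $m_{T,\kappa}=m+\kappa g/\sqrt T$. Then, for every $R>0$ and all estimators $\check m_T$, even those depending on the law of $(X,\varepsilon)$,*
$$\liminf_{T\to\infty}\ \sup_{|\kappa|\le R}T\,E_{m_{T,\kappa}}\big(\check m_T-m_{T,\kappa}(x)\big)^2\ge\frac{g(x)^2}{(1+\pi/R)^2}. \tag{7}$$
*For $\check m_T=\widetilde m(x)$ with $\beta=1/2$, the supremum on the left converges to $V_*(x)$.*

**Remark 2.** Take a maximizer $g$ in (5) and let $R\to\infty$. This shows that $V_*(x)$ is the local asymptotic minimax constant for conditionally Gaussian noise. We claim no lower bound for other noise laws. We also do not assert that the maximizer is smooth. Optimality within a class of twice differentiable functions is proved in the setting of Theorem 4(ii).

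## 4. Example

Let $X$ and $\varepsilon$ be independent and satisfy Assumption H. Let $X$ be a standard Gaussian process whose correlation satisfies
$$1-\rho(u)\sim a_0|u|^\theta\quad(u\to0),\qquad a_0>0,\quad 0<\theta<2.$$
Write $\rho(u)=\int e^{i\lambda u}\mu(d\lambda)$, $\sigma(u)=E[\varepsilon_0\varepsilon_u]$ and $S(\lambda)=\int\sigma(u)e^{-i\lambda u}du$. Let $H_j$ be the orthonormal Hermite polynomials.

Consider the arithmetic and harmonic means of $S$ under the convolution powers of $\mu$:
$$s_j^+=\int S\,d\mu^{*j},\qquad s_j^-=\Big(\int\frac{d\mu^{*j}}S\Big)^{-1}\le s_j^+ ,$$
where $\mu^{*0}=\delta_0$ and $1/\infty=0$. For $B>0$, let $\mathcal M_B$ be the class of twice differentiable $m$ for which $|m(x)|$, $|m'(x)|$ and $\sup|m''|$ are at most $B$.

**Theorem 4.** *(i) In this setting Assumption I holds, and for every $x$,*
$$V_*(x)=\sum_{j\ge0}s_j^-H_j(x)^2\ <\ \sum_{j\ge0}s_j^+H_j(x)^2=V(x). \tag{8}$$

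*(ii) If moreover $\varepsilon$ is Gaussian and $S(\lambda)\asymp(1+|\lambda|)^{-\gamma}$ with $\gamma>1$, then*
$$\lim_{T\to\infty}\ \inf_{\check m_T}\ \sup_{m\in\mathcal M_B}T\,E_m\big(\check m_T-m(x)\big)^2=V_*(x),$$
*and $\widetilde m(x)$ with $\beta=1/2$ attains this limit. For $j\ge1$, we have $s_j^-\asymp j^{-\gamma/\theta}$ if $\gamma<\theta$, and $s_j^-=0$ if $\gamma\ge\theta$. In both cases $V_*(x)/V(x)\to0$ as $|x|\to\infty$.*

The fractional ARMA noises in the example of [14] fall under (ii), with $\gamma\ge3$, whenever their spectrum does not vanish. For two Ornstein–Uhlenbeck processes with $\rho(u)=\sigma(u)=e^{-|u|}$, we get $V_*(x)=2$ for all $x$, whereas $V(0)=\pi$ and $V$ is unbounded.

## 5. Proofs

Throughout, $C$ denotes a constant which may change from line to line.

### 5.1. Preliminaries

Let $\mathcal L$ be the space of centred variables in $L^p$ with finite range. For $U,U'\in\mathcal L$ of range $b$, Davydov's inequality (see [3, Chapter 1]) gives
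$$|E[U\,U'(u)]|\le C\|U\|_p\|U'\|_p\,\alpha(|u|-2b)^{1-2/p},\qquad|u|>2b. \tag{9}$$
Since $\nu(1-2/p)>1$, we may define
$$\langle U,U'\rangle=\int_{\mathbb R}E[U\,U'(u)]\,du,\qquad Z_T(U)=T^{-1/2}\int_0^TU(t)\,dt.$$

**Lemma 1.** *There are $r\in\,]2,p[$ and $\delta>0$ such that, for $T\ge b$ and $U$ of range $b$:*

*(a) if $U\in\mathcal L$, then $0\le\langle U,U\rangle\le Cb\|U\|_p^2$ and $|EZ_T(U)^2-\langle U,U\rangle|\le Cb^2T^{-\delta}\|U\|_p^2$;*

*(b) if $U\in\mathcal L$, then $\|Z_T(U)\|_r\le C\sqrt b\,\|U\|_p$;*

*(c) if $U\in L^{p/2}$, then $E|T^{-1}\int_0^TU(t)dt-EU|\le C\|U\|_{p/2}(b/T)^{1/2-1/p}$.*

*Proof.* (a) The difference is at most $\int(|u|/T)^\delta|E[U\,U(u)]|\,du$ for any $0<\delta\le1$. Choose $\delta<\nu(1-2/p)-1$. Both upper bounds follow from (9), and nonnegativity follows on letting $T\to\infty$.

(b) We use the following result of Shao and Yu [13, Theorem 4.1]. If a centred sequence $(W_i)$ has mixing coefficients at most $Cn^{-\nu}$, with $2<r<p$ and $\nu\ge rp/(2(p-r))$, then
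$$\Big\|\sum_{i\le n}W_i\Big\|_r\le C'\sqrt n\,\max_i\|W_i\|_p.$$
By H(2), the condition on $\nu$ holds for $r$ close to $2$. Apply the result to the integrals of $U(t)$ over consecutive intervals of length $b$. Their $n$-th mixing coefficient is at most $\alpha(n-3)$ for $n>3$.

(c) Normalize $\|U\|_{p/2}=1$ and truncate $U$ at $L=(T/b)^{1/p}$. The tail contributes at most $2L^{1-p/2}$. By (b), the bounded part contributes at most $CL\sqrt{b/T}$. ∎

Let $\mathcal H$ be the Hilbert space obtained from $(\mathcal L,\langle\cdot,\cdot\rangle)$ by factoring out null vectors and completing. A variable and its shifts coincide in $\mathcal H$.

Suppose that $e_t$, $0\le t\le n$, is a bounded measurable function of $t$ and of the path of $X$ over a bounded interval. Put $w=\int_0^ne_t(-t)\,dt\in\mathcal W$. By Fubini's theorem, whenever $E|g(X_0)|<\infty$,
$$\int_0^ne_t\varepsilon_t\,dt=w\varepsilon_0\ \text{ in }\mathcal H,\qquad E\int_0^ne_t\,g(X_t)\,dt=E[w\,g(X_0)]. \tag{10}$$

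By Assumption I and dominated convergence,
$$\omega(\eta)=2\int_0^\infty\operatorname*{ess\,sup}_{|y-x|,|z-x|\le\eta}|G_u(y,z)-G_u(x,x)|\,du\longrightarrow0\qquad(\eta\to0).$$
For a bounded function $a$ supported in $[x-\eta,x+\eta]$,
$$\begin{aligned}EZ_T(a(X_0)\varepsilon_0)^2&=2\int_0^T\Big(1-\frac uT\Big)\iint a(y)a(z)G_u(y,z)\,dy\,dz\,du\\&\le C\Big(\int a\Big)^2+\omega(\eta)\Big(\int|a|\Big)^2.\end{aligned} \tag{11}$$
Apply this to differences of probability densities and let $T\to\infty$. By completeness, there is $\xi\in\mathcal H$ such that
$$\|a(X_0)\varepsilon_0-f(x)\xi\|_{\mathcal H}\le2\sqrt{\omega(\eta)} \tag{12}$$
for every bounded probability density $a$ supported in $[x-\eta,x+\eta]$.

The equality in (11) gives $\|\xi\|_{\mathcal H}^2=V(x)$. Since $E\chi_k\sim2f(x)/k$, we also have
$$\xi_k:=\chi_k\varepsilon_0/E\chi_k\longrightarrow\xi\quad\text{in }\mathcal H.$$

### 5.2. Proof of Theorem 1

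We shall prove that
$$\big\|\sqrt T(\widehat m(x)-m_T(x))-Z_T(\xi_k)\big\|_2\to0. \tag{13}$$
Since $\|\xi_k\|_p=O(k)$, Lemma 1(a) then gives (4).

Put $v_t=(1,(X_t-x)/h)^\top$ and
$$A_T=\frac1T\int_0^TK_h(X_t-x)v_tv_t^\top dt,\qquad N_T=\frac1{\sqrt T}\int_0^TK_h(X_t-x)v_t\varepsilon_t\,dt.$$

*The design matrix.* We have $EA_T\to A=f(x)\operatorname{diag}(1,\int y^2K(y)dy)$. Each entry of $A_T$ has variance at most
$$\frac CT\int_0^\infty\min\big(h^{-1},h^{-2}\alpha(u)\big)du\le\frac C{Th^{1+1/\nu}}\le CT^{-\tau},\qquad\tau=\frac{1-1/\nu}2>0.$$

Let $\lambda_0>0$ be the least eigenvalue of $A$. Fix an integer $n\ge\nu/\tau$ and cut $[0,T]$ into $2n$ equal intervals. On each interval, form the analogous matrix, normalized by the length of the interval. By the same variance bound, its least eigenvalue is below $\lambda_0/2$ with probability $O(T^{-\tau})$.

These matrices are positive semidefinite, and their average is $A_T$. Hence, on the event $F=\{\lambda_{\min}(A_T)<\lambda_0/(4n)\}$, all of them have least eigenvalue below $\lambda_0/2$. Keeping every other interval, we get
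$$P(F)\le(CT^{-\tau})^n+n\,\alpha(T/(2n))=O(T^{-\nu}).$$
Because of the truncation, it follows that $T\,E[(\widehat m(x)-m_T(x))^21_F]\to0$.

*The noise term.* By (11) and the symmetry of $K$, the second coordinate of $N_T$ tends to $0$ in $L^2$.

Fix $\eta>0$. Once $h<\eta$, the first coordinate $N_{T,1}$ is within $2\sqrt{\omega(\eta)}$ in $L^2$ of $Z_T(K_\eta(X_0-x)\varepsilon_0)$. The latter is bounded in $L^r$ by Lemma 1(b). Therefore $N_{T,1}^2$ is uniformly integrable as $T\to\infty$. Again by (11), $N_{T,1}/f(x)-Z_T(\xi_k)\to0$ in $L^2$.

*Conclusion.* The fit (1) reproduces affine functions. Thus, outside $F$,
$$\sqrt T(\hat a-m_T(x))=(1,0)A_T^{-1}(N_T+R_T),\qquad|R_T|\le o(1)\,(A_T)_{11},$$
where the $o(1)$ is deterministic and comes from Assumption M. In particular $R_T\to0$ in $L^2$.

The matrices $1_{F^c}A_T^{-1}$ are bounded and tend to $A^{-1}$ in probability. Uniform integrability now gives
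$$1_{F^c}\sqrt T(\hat a-m_T(x))-N_{T,1}/f(x)\to0\quad\text{in }L^2.$$
Outside $F$, and for large $T$, truncation changes $\hat a$ by at most $|\hat a-m_T(x)|$, and only on an event of vanishing probability. A further use of uniform integrability proves (13). ∎

### 5.3. The span of the contrasts

Let $\mathcal D$ be the closed span of the $D_j$ in $\mathcal H$, and let $\Pi$ be the orthogonal projection onto $\mathcal D$.

**Lemma 2.** *$\mathcal D$ is the closure of $\{w\varepsilon_0:\ w\in\mathcal W,\ E[w\mid X_0]=0\}$.*

*Proof.* By (2) and (10), each $D_j$ belongs to this set. We prove the reverse inclusion in four steps.

*Step 1: occupation densities exist.* For a bounded time interval $\Delta$, put
$$\Theta_\Delta(B)=\int_\Delta1_B(X_t)\varepsilon_t\,dt,\qquad\Lambda^l_\Delta(y)=2^l\,\Theta_\Delta(B_l(y)),$$
where $B_l(y)$ is the dyadic interval of length $2^{-l}$ containing $y$. Assumption I gives
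$$|E[\Lambda_\Delta^l(y)\Lambda_{\Delta'}^{l'}(y)]|\le\int_\Delta\int_{\Delta'}\Gamma(|t-s|)\,ds\,dt. \tag{14}$$
Let $Q$ be a bounded interval with integer endpoints. Then $(\Lambda_\Delta^l)_l$ is a martingale bounded in $L^2(\Omega\times Q)$. Its limit $\Lambda_\Delta$ is almost surely a density of $\Theta_\Delta$ on $Q$, since the two measures agree on dyadic intervals.

Thus, almost surely, $\Theta_\Delta$ is absolutely continuous for all rational intervals $\Delta$. On this event, $1_B(X_t)\varepsilon_t=0$ for almost every $t$ whenever $B$ is a Lebesgue null set. By H(4), the occupation measures of $X$ are almost surely absolutely continuous.

*Step 2: convergence of $P_n\varphi$.* Fix $\varphi\in\Phi$ of range $b$. Choose $Q$ so that $\varphi=0$ when $X_0\notin Q$, and put $a(y)=E[\varphi\mid X_0=y]$.

Let $L_n$ and $L_n^\varphi$ be the densities of the images under $X$ of the measures $dt$ and $\varphi(t)dt$ on $[0,n]$. Then $P_n\varphi(t)=a_n(X_t)$, where $a_n=L_n^\varphi/L_n\in[0,1]$ and $0/0=0$.

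The unit shift is ergodic by H(2). The mean ergodic theorem for $L^1(\mathbb R)$-valued variables gives
$$E\int|a_n-a|f\le E\|L_n/n-f\|_{L^1}+E\|L_n^\varphi/n-af\|_{L^1}\to0.$$
The functions $d_n=(a_n-a)1_{\{f>0\}}$ are bounded by $1$ and supported in $Q$. Hence $E\int_Q|d_n|\to0$.

*Step 3: the remainder.* We claim that
$$U_n:=\int_0^nd_n(X_t)\varepsilon_t\,dt=\int_Qd_n\Lambda_{[0,n]}\qquad\text{satisfies}\qquad EU_n^2=o(n). \tag{15}$$
Put $R_i^l=\Lambda_{[i,i+1]}-\Lambda^l_{[i,i+1]}$. By the Cauchy–Schwarz inequality and stationarity,
$$\frac1nE\Big(\int_Qd_n\,(\Lambda_{[0,n]}-\Lambda_{[0,n]}^l)\Big)^2\le|Q|\sum_{i\in\mathbb Z}\Big|E\int_QR_0^lR_i^l\Big|.$$
Each term of the sum tends to $0$ as $l\to\infty$. By (14), it is at most $4|Q|\int_0^1\int_i^{i+1}\Gamma(|t-s|)\,ds\,dt$, which is summable in $i$. So the left side tends to $0$ as $l\to\infty$, uniformly in $n$.

For fixed $l$,
$$n^{-1/2}\int_Qd_n\Lambda_{[0,n]}^l=\sum_B\Big(2^l\int_Bd_n\Big)Z_n(1_B(X_0)\varepsilon_0),$$
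where $B$ runs over the finitely many dyadic intervals of length $2^{-l}$ in $Q$. The first factors are bounded and tend to $0$ in probability. The second factors are bounded in $L^r$. By Hölder's inequality the sum tends to $0$ in $L^2$, which proves (15).

*Step 4: conclusion.* The variable $U_n$ is centred, has range $n+b$, and satisfies $\|U_n\|_p\le Mn$. Bound its covariances by $EU_n^2$ for $|u|\le3(n+b)$, and by (9) otherwise. This gives
$$\|U_n/n\|_{\mathcal H}^2\le\frac{6(n+b)EU_n^2}{n^2}+C\int_n^\infty\alpha(u)^{1-2/p}du\to0.$$
By (10), $D_{\varphi,n}/n=(\varphi-a(X_0))\varepsilon_0-U_n/n$ in $\mathcal H$. Hence $(\varphi-E[\varphi\mid X_0])\varepsilon_0\in\mathcal D$.

For each integer $b$, the elements of $\Phi$ with all $|t_i|\le b$ span a dense subspace of $L^p(\sigma(X_t,|t|\le b))$. On that space, the map $w\mapsto(w-E[w\mid X_0])\varepsilon_0\in\mathcal H$ is continuous, by H(1) and Lemma 1(a). The lemma follows. ∎

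**Lemma 3.** *We have $V_*(x)=\|\xi-\Pi\xi\|^2_{\mathcal H}\le V(x)$, and the supremum in (5) is attained.*

*Proof.* Put $d=\|\xi-\Pi\xi\|_{\mathcal H}$, and let $g\in\mathcal G$ satisfy $J(g)\le1$. The functional $w\varepsilon_0\mapsto E[w\,g(X_0)]$ extends, with norm at most $1$, to the closure of $\mathcal W\varepsilon_0$ in $\mathcal H$. It vanishes on $\mathcal D$. Its value at $\xi$ is
$$\lim_kE[\chi_kg(X_0)]/E\chi_k=g(x).$$
Hence $|g(x)|\le d$. If $d=0$, there is nothing more to prove.

Suppose that $d>0$, and put $\zeta=(\xi-\Pi\xi)/d$. By H(1) and Lemma 1(a), the functional $a\mapsto\langle\zeta,a(X_0)\varepsilon_0\rangle$ is continuous on $L^p(f\,dy)$. It therefore equals $\int agf$ for some $g\in L^{p/(p-1)}(f\,dy)$.

Since $\zeta\perp\mathcal D$, Lemma 2 gives, for all $w\in\mathcal W$,
$$\langle\zeta,w\varepsilon_0\rangle=\langle\zeta,E[w\mid X_0]\varepsilon_0\rangle=E[w\,g(X_0)].$$
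Thus $J(g)\le1$.

By (12), $|\int agf-f(x)d|\le2\sqrt{\omega(\eta)}$ for every bounded probability density $a$ on $[x-\eta,x+\eta]$. So $|gf-f(x)d|\le2\sqrt{\omega(\eta)}$ almost everywhere on that interval. By H(3), $g$ has a version which is continuous at $x$, with $g(x)=d$. ∎

### 5.4. Proof of Theorem 2

*The population coefficients.* Put
$$\Sigma=(\langle D_i,D_j\rangle)_{i,j\le k},\qquad q=(\langle\xi_k,D_j\rangle)_{j\le k},\qquad c_T=(\Sigma+k^{-1}\mathrm{Id})^{-1}q.$$
The vector $c_T$ minimizes $\|\xi_k-c^\top D\|_{\mathcal H}^2+|c|^2/k$. Comparison with $c=0$ gives $|c_T|=O(\sqrt k)$. Comparison with any fixed finitely supported $c$ gives
$$\limsup\|\xi-c_T^\top D\|_{\mathcal H}\le\|\xi-\Pi\xi\|_{\mathcal H}.$$
By Pythagoras' theorem,
$$W_T:=\xi_k-c_T^\top D\longrightarrow\xi-\Pi\xi\quad\text{in }\mathcal H. \tag{16}$$

*Their estimation.* The entries of $\widehat\Sigma$ are time averages over $\Delta_T$. After division by $|\Delta_T|$, so are the denominator of $\widehat q$ and the entries of its numerator. The averaged variables have range $2\ell$ and $L^{p/2}$ norm $O(\ell k^2)$; here we use that $m_T$ is bounded near $x$. Since $\ell=T^{o(1)}$, Lemma 1(c) shows that each average is within $O(T^{-\delta'})$ of its mean in $L^1$, for some $\delta'>0$.

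As $E[D_j\mid\mathcal X]=0$, we may replace $Y_t$ by $\varepsilon_t$ in the mean of the numerator of $\widehat q$. The mean of the denominator is $E\chi_k\asymp1/k$. By (9), restricting the covariance integrals to $|u|\le\ell$ changes the entries of $\Sigma$ and $q$ by at most
$$Ck^2\int_{\ell-2k}^\infty\alpha(u)^{1-2/p}du.$$
This is $O(k^{-N})$ for every $N$, because $\ell$ exceeds every power of $k$. Markov's inequality and a union bound therefore give, for every $N$,
$$P\big(\|\widehat\Sigma-\Sigma\|+|\widehat q-q|>k^{-N}\big)=O(k^{-N}).$$

We have $\|(\Sigma+k^{-1}\mathrm{Id})^{-1}\|\le k$. So, outside the last event and for $N\ge2$, the matrix $\widehat\Sigma+k^{-1}\mathrm{Id}$ has an inverse of norm at most $2k$. Furthermore,
$$(\widehat\Sigma+k^{-1}\mathrm{Id})^{-1}\widehat q-c_T=(\widehat\Sigma+k^{-1}\mathrm{Id})^{-1}\big(\widehat q-q-(\widehat\Sigma-\Sigma)c_T\big).$$
It follows that $P(|\widehat c-c_T|>k^{-N})=O(k^{-N})$ for every $N$. Since $|\widehat c-c_T|\le2k$ for large $T$, every moment of $|\widehat c-c_T|$ decays faster than every power of $k$.

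*Conclusion.* By Lemma 1(b), the $L^r$ norm of $|Z_T(D)|$ is at most a power of $k$. Hölder's inequality gives $(\widehat c-c_T)^\top Z_T(D)\to0$ in $L^2$. Replacing $\Delta_T$ by $[0,T]$ in the integral in (3) changes $\sqrt T\,\widetilde m(x)$ by $O(k^3\ell/\sqrt T)$ in $L^2$. Together with (13), this yields
$$\big\|\sqrt T(\widetilde m(x)-m_T(x))-Z_T(W_T)\big\|_2\to0.$$
The variable $W_T$ has range $k$ and $L^p$ norm $O(k^2)$. Hence (6) follows from Lemma 1(a), (16) and Lemma 3.

For the limit law, we use Ibragimov's central limit theorem [10]. It applies to centred stationary sequences in $L^p$ with $\sum_n\alpha(n)^{1-2/p}<\infty$. Applied to integrals over unit intervals, it gives $Z_T(U)\Rightarrow\mathcal N(0,\|U\|^2_{\mathcal H})$ for each fixed $U\in\mathcal L$. By Lemma 1(a) and (16),
$$\|Z_T(W_T)-Z_T(U)\|_2\to\|\xi-\Pi\xi-U\|_{\mathcal H}.$$
The right side can be made arbitrarily small, which proves asymptotic normality. The remaining assertions are in Lemma 3. ∎

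### 5.5. Proof of Theorem 3

The last assertion follows from Theorem 2, since $m_{T,\kappa_T}$ satisfies Assumption M for every choice of $|\kappa_T|\le R$. To prove (7), we may assume that $g(x)\neq0$.

Put $\mathcal X_T=\sigma(X_t,0\le t\le T)$. Let $e^1=0,e^2,\dots$ list the step functions on $[0,T]$ with rational values and rational jump times. For such a function $e$, set
$$W(e)=\int_0^Te_t\varepsilon_t\,dt,\qquad\psi(e)=T^{-1/2}\int_0^Te_t\,g(X_t)\,dt.$$
Given $\mathcal X_T$, observing $Y$ amounts to observing the Gaussian sequence $(W(e^i)+\kappa\psi(e^i))_i$. Define
$$z_N=\max\{\psi(e^i):\ i\le N,\ E[W(e^i)^2\mid\mathcal X_T]\le1\},\qquad z=\sup_Nz_N.$$

*A bound on $Ez$.* Let $e$ be the first maximizer in the definition of $z_N$, and put $U=W(e)$. Conditionally on $\mathcal X_T$, the variable $U$ is centred Gaussian with variance at most $1$. So $EU^2\le1$ and $\|U\|_p\le C$. By (10) and $J(g)\le1$,
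$$\sqrt T\,Ez_N\le\|U\|_{\mathcal H}.$$
Put $T'=T+\sqrt T$. Minkowski's inequality and stationarity give
$$\Big\|\int_0^{nT'}U(t)\,dt\Big\|_2\le T'\Big\|\sum_{j=0}^{n-1}U(jT')\Big\|_2.$$
The variables $U$ and $U(jT')$ depend on time intervals at distance at least $j\sqrt T$. Square the last inequality, divide by $nT'$, and let $n\to\infty$. Davydov's inequality gives
$$\|U\|_{\mathcal H}^2\le T'\Big(1+C\sum_{j\ge1}\alpha(j\sqrt T)^{1-2/p}\Big)=T(1+o(1)),$$
uniformly in $N$. By monotone convergence, $Ez\le1+o(1)$. In particular $z<\infty$ almost surely.

*The Bayes risk.* Given $\mathcal X_T$, the number $z$ is the Cameron–Martin norm of the shift $(\psi(e^i))_i$. The conditional model is therefore a Gaussian shift with Fisher information $z^2$.

Give $\kappa$ the prior density $R^{-1}\cos^2(\pi\kappa/(2R))$ on $[-R,R]$, whose information is $\pi^2/R^2$. The van Trees inequality [8] bounds the conditional Bayes quadratic risk for $\kappa$ from below by
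$$(z^2+\pi^2/R^2)^{-1}\ge(z+\pi/R)^{-2}.$$
The law of $X$ does not depend on $\kappa$. By Jensen's inequality, the Bayes risk is thus at least $(Ez+\pi/R)^{-2}$. Applying this to the estimator $\sqrt T(\check m_T-m(x))/g(x)$ proves (7). ∎

### 5.6. Proof of Theorem 4

(i) By (9), the continuous functions $\rho$ and $\sigma$ are integrable. Thus $\mu$ has a continuous density, and $|\rho|$ is bounded away from $1$ outside any neighbourhood of $0$. Now $G_u$ is $\sigma(u)$ times the density of $(X_0,X_u)$, so
$$\Gamma(u)=\frac{|\sigma(u)|}{2\pi\sqrt{1-\rho(u)^2}}.$$
This is integrable because $\theta<2$, and Assumption I holds.

*Computation of $J$.* The operator $\mathbf Sw=\int\sigma(u)w(u)du$ is bounded and nonnegative on $L^2(\mathcal X)$. By independence, $\|w\varepsilon_0\|^2_{\mathcal H}=E[w\,\mathbf Sw]$ for $w\in\mathcal W$. In particular, $J(g)<\infty$ forces $g(X_0)\in L^2$.

Write $g=\sum g_jH_j$. By Mehler's formula, the spectral measure of $g(X_0)$ under the shift group is $\sum g_j^2\mu^{*j}$. In the spectral representation of this group, $\mathbf S$ is multiplication by $S$. Since $\mathcal W$ is dense in $L^2(\mathcal X)$, the spectral theorem gives
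$$J(g)=\sum_jg_j^2/s_j^-\qquad(0/0=0). \tag{17}$$
Likewise, $\|a(X_0)\varepsilon_0\|_{\mathcal H}^2=\sum a_j^2s_j^+$ for bounded $a=\sum a_jH_j$.

*The two series.* The Hermite coefficients $a_{k,j}$ of $\chi_k/E\chi_k$ tend to $H_j(x)$ as $k\to\infty$. Since $(\xi_k)$ is Cauchy in $\mathcal H$, this convergence holds in $\ell^2$ with weights $s_j^+$. This proves the formula for $V(x)$.

The convergence then also holds with the smaller weights $s_j^-$. For $g\in\mathcal G$ with $J(g)\le1$, we obtain
$$g(x)^2=\lim_k\Big(\sum_ja_{k,j}g_j\Big)^2\le\sum_js_j^-H_j(x)^2.$$
By (17), suitable multiples of the polynomials $\sum_{j\le N}s_j^-H_j(x)H_j$ approach this bound. This proves the formula for $V_*(x)$.

*Strict inequality.* The numbers $H_{2i}(x)$ and $H_{2i+2}(x)$ cannot both vanish. Otherwise the three-term recurrence would give $xH_{2i+1}(x)=0$. This is impossible, because consecutive Hermite polynomials have no common zero and $H_{2i}(0)\ne0$.

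Hence $V_*(x)=V(x)$ would imply $s_j^-=s_j^+$ for infinitely many even $j$. By the equality case of Jensen's inequality, the continuous function $S$ would be constant on the support of $\mu^{*j}$ for these $j$. These supports increase to $\mathbb R$, since the support of $\mu*\mu$ contains a neighbourhood of $0$. So $S$ would be constant. As $S$ vanishes at infinity, this gives $\sigma\equiv0$, contrary to H(4).

(ii) We have $1/s_j^-\asymp1+\int|\lambda|^\gamma d\mu^{*j}$. For $0<\gamma'<2$,
$$\int|\lambda|^{\gamma'}d\mu^{*j}=C_{\gamma'}\int_0^\infty\frac{1-\rho(u)^j}{u^{1+\gamma'}}\,du.$$
For $j\ge1$ this is infinite when $\gamma'=\theta$. Hence $s_j^-=0$ if $\gamma\ge\theta$.

If $\gamma'=\gamma<\theta$, the integral is of order $j^{\gamma/\theta}$. Indeed, $0\le1-\rho(u)^j\le\min(2,Cju^\theta)$, and for large $j$ the function $1-\rho(u)^j$ is bounded away from $0$ on $[j^{-1/\theta},2j^{-1/\theta}]$. This proves the assertions on $s_j^-$.

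For large $j$, we have $s_j^+=\int\sigma(u)\rho(u)^jdu\ge C^{-1}j^{-1/\theta}$. This is because $\sigma$ and $\rho$ are positive near $0$, and the rest of the integral is exponentially small. As $\gamma>1$, it follows that $s_j^-/s_j^+\to0$. All the $s_j^+$ are positive, so any fixed finite part of either series in (8) is $o(V(x))$ as $|x|\to\infty$. Therefore $V_*(x)/V(x)\to0$.

The minimax upper bound follows from Theorem 2, since every family $m_T\in\mathcal M_B$ satisfies Assumption M.

For the lower bound, apply Theorem 3 with $m=0$. If $g$ has a bounded second derivative, then $\kappa g/\sqrt T\in\mathcal M_B$ for $|\kappa|\le R$ and large $T$. So it suffices to approach the supremum in (5) with such functions.

If $\gamma\ge\theta$, a constant function attains the supremum. If $\gamma<\theta$, then (17) gives, for smooth $g$ with $g$ and $g'$ of polynomial growth,
$$J(g)\le C\sum_j(1+j)g_j^2=C\,E[g(X_0)^2+g'(X_0)^2].$$
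The polynomials used in (i) are therefore limits, in the norm $\sqrt J$, of their products with smooth compactly supported cutoffs equal to $1$ near $x$. These products have bounded second derivatives, which completes the proof. ∎

## References

[1] D. Blanke, D. Bosq, Regression estimation and prediction in continuous time, J. Japan Statist. Soc. 38 (2008) 15–26.

[2] D. Bosq, Parametric rates of nonparametric estimators and predictors for continuous time processes, Ann. Statist. 25 (1997) 982–1000.

[3] D. Bosq, Nonparametric Statistics for Stochastic Processes, Lecture Notes in Statist., vol. 110, Springer, New York, 1998.

[4] J.V. Castellana, M.R. Leadbetter, On smoothed probability density estimation for stationary processes, Stochastic Process. Appl. 21 (1986) 179–193.

[5] G. Chamberlain, Asymptotic efficiency in estimation with conditional moment restrictions, J. Econometrics 34 (1987) 305–334.

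[6] M. Chaouch, N. Laïb, Generalized regression operator estimation for continuous time functional data processes with missing at random response, arXiv:2106.09769, 2021.

[7] N. Cheze-Payaud, Régression, prédiction et discrétisation des processus à temps continu, PhD thesis, Université Paris 6, 1994.

[8] R.D. Gill, B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995) 59–79.

[9] L.P. Hansen, A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators, J. Econometrics 30 (1985) 203–238.

[10] I.A. Ibragimov, Some limit theorems for stationary processes, Theory Probab. Appl. 7 (1962) 349–382.

[11] Yu.A. Kutoyants, Statistical Inference for Ergodic Diffusion Processes, Springer, London, 2004.

[12] B. Maillot, C. Chesneau, Generalized regression estimation for continuous time processes with values in functional spaces, Comment. Math. Univ. Carolin. 62 (2021) 461–481.

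[13] Q.-M. Shao, H. Yu, Weak convergence for weighted empirical processes of dependent sequences, Ann. Probab. 24 (1996) 2098–2127.

[14] J. Shen, S. Sun, Optimal and superoptimal convergence rate of the local linear estimator of nonparametric regression function in continuous time, C. R. Acad. Sci. Paris, Ser. I 348 (2010) 211–215.

[15] L. Su, A. Ullah, More efficient estimation in nonparametric regression with nonparametric autocorrelated errors, Econometric Theory 22 (2006) 98–126.

[16] Z. Xiao, O.B. Linton, R.J. Carroll, E. Mammen, More efficient local polynomial estimation in nonparametric regression with autocorrelated errors, J. Amer. Statist. Assoc. 98 (2003) 980–992.
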